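# Lower bounds for scheduling two and three chains of variable-intensity activities

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study project scheduling with variable-intensity activities when the precedence graph has small width. Kis completely described the polytope of two activities joined by a precedence constraint. We show that for two *chains* sharing two resources with time-varying capacities, cost minimization is NP-hard even if all demands and capacities are integers bounded by an absolute constant. With $T$ periods, the convex hull of the schedules can then have extension complexity $2^{\Omega(\sqrt T/\log T)}$. For polynomially bounded integers the bound becomes $2^{\Omega(T/\log T)}$, which is optimal up to the logarithm in the exponent. For three chains, makespan minimization is NP-hard with two resources of constant capacity, no time windows and a fixed finite list of activity types. Polynomial algorithms show that, for data from a fixed finite set, neither the number of chains nor the number of resources in these NP-hardness results can be reduced unless P = NP.

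**Keywords:** Project scheduling – Variable intensities – Extended formulations – Computational complexity

## 1. Introduction

A project is usually easier to schedule if few of its activities can be in progress at once. The *width* of a precedence graph is the largest number of activities no two of which are joined by a directed path. For the classical resource-constrained project scheduling problem, fixed width and bounded durations lead to a polynomial dynamic program. We show that this fails once the intensity of an activity may change from period to period.

We use the model RCPSVP of Hans [9] and Kis [13]. An instance has a set $N$ of activities, a set $R$ of resources, an acyclic precedence graph $D=(N,A)$ and periods $1,\dots,T$. Activity $i$ must be performed within periods $r^i,\dots,d^i$, and at most a fraction $a^i\le 1$ of it may be performed in one period. Performing a fraction $x$ consumes $q^i_\rho x$ units of resource $\rho$. A successor of $i$ may run only in periods after the one in which $i$ is completed. In period $t$ there are $b^\rho_t$ free units of resource $\rho$, and up to $\bar b^\rho_t$ further units can be bought at unit price $c^\rho_t$. The total cost is to be minimized.

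*Example 1.* An activity with $a^i=1$ and demand vector $q^i=(2,3)$ must be performed in periods 1 and 2. Only resource 1 is scarce in period 1, where other work leaves $v\le 2$ units of it. Only resource 2 is scarce in period 2, where its capacity is 3. The activity can advance by $v/2$ in period 1, and it then leaves $3v/2$ units unused in period 2. Thus it passes a real number forward in time and multiplies it by $3/2$. □

Kis [13] proves that feasibility of RCPSVP is strongly NP-complete. His reduction has one chain for each job of a preemptive flowshop, so its width is unbounded. He also describes the polytope of a single precedence arc, without resource constraints, gives a fast separation algorithm, and calls for further polyhedral results. Song, Kis and Leus [19] study the polytopes of individual orders in the related resource loading problem. Tiwary, Verdugo and Wiese [20] prove extension complexity bounds for scheduling independent jobs on parallel machines.

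For fixed durations, Servakh [18] gives a pseudo-polynomial algorithm for every fixed width, extending the geometric method of Akers [1]. Van Bevern et al. [3] refine this algorithm and prove weak NP-hardness for three chains on two machines. Brucker, Kravchenko and Sotskov [4] prove weak NP-hardness for preemptive job shops with three jobs, and Günther, König and Megow [8] classify non-preemptive malleable tasks of bounded width. These hardness results for constant width use exponentially large numbers. Wojtczak [21] shows that subset sum stays hard for rationals with polynomially bounded numerators and denominators, using unboundedly many primes. Neither mechanism is available when all data come from a fixed finite set.

In this paper we classify RCPSVP with such data by width and number of resources.

| Width | Resources | Feasibility, makespan | Minimum cost | Extension complexity |
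|---|---|---|---|---|
| 1 | any | polynomial | polynomial | polynomial |
| any fixed | 1 | polynomial | polynomial | polynomial |
| 2 | $\ge2$ | polynomial | NP-hard | $2^{\Omega(\sqrt T/\log T)}$ |
| $\ge3$ | $\ge2$ | NP-hard | NP-hard | $2^{\Omega(\sqrt T/\log T)}$ |

The polynomial entries hold for every fixed finite set of data. The others are worst-case statements for one explicit finite set, and the bounds on extension complexity are unconditional.

Section 2 fixes the formulation. In Section 3 we show that a single bounded register with finitely many instructions can solve subset sum problems. We simulate this register by two chains in Section 4, and by three chains without costs or time windows in Section 5. Section 6 contains the polynomial algorithms.

## 2. Formulation and tools

The input lists the capacities period by period, so $T$ is at most its length. A *schedule* consists of intensities $x^i_t$, purchases $y^\rho_t$ and integer completion dates $C^i\in\{r^i,\dots,d^i\}$ such that

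$$\sum_t x^i_t=1,\qquad 0\le x^i_t\le a^i, \tag{1a}$$

$$x^i_t=0\quad\text{unless } r^i\le t\le C^i, \tag{1b}$$

$$x^j_t=0\quad\text{if }(i,j)\in A\text{ and }t\le C^i, \tag{1c}$$

$$\sum_i q^i_\rho x^i_t\le b^\rho_t+y^\rho_t,\qquad 0\le y^\rho_t\le\bar b^\rho_t. \tag{1d}$$

Its cost is $\sum c^\rho_t y^\rho_t$. Put $z^i_t=1$ if $t\le C^i$ and $z^i_t=0$ otherwise. Let $P(I)$ be the convex hull of the vectors $(x,y,z)$ of all schedules of an instance $I$. Up to constant coordinates, this is the mixed-integer hull of the formulation in [13]. For fixed dates, (1) is a linear system. Hence $P(I)$ is a polytope and the decision problems considered below belong to NP.

The *extension complexity* $\operatorname{xc}(P)$ is the least number of facets of a polytope that maps affinely onto $P$. It does not increase when we pass to a face or an affine image.

A *formula* $\varphi$ will be a list of clauses with three literals each. A *solution* is a 0/1 assignment to the variables occurring in $\varphi$ that makes exactly one literal true in each clause. Let $S(\varphi)$ be the convex hull of the solutions. We use two known results.

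* **(F1)** Deciding whether a formula with $m$ clauses has a solution is NP-complete [16]. Under the exponential time hypothesis (ETH), it cannot be done in time $2^{o(m)}$. This follows from the same statement for 3-SAT [11], since one 3-SAT clause can be replaced by three such clauses (see [21]).
* **(F2)** There is a family of bounded-degree graphs on $\nu$ nodes whose stable set polytopes have extension complexity $2^{\Omega(\nu/\log\nu)}$ (Göös, Jain and Watson [6]).

## 3. Programs with one register

An *instruction* is a triple $(\beta,\delta,g)$ of rationals with $\beta>0$ and $\delta,g\ge0$. It replaces the current value $v$ by $\beta v+\delta$ or $\beta v-\delta$, and the result must lie in $[-g,g]$. A *program* is a sequence of instructions $(\beta_k,\delta_k,g_k)$, $k=1,\dots,n$, with $g_n=0$. We put $g_0=0$. A *run* is a vector $(v_0,\dots,v_n)$ with

$$v_0=0,\qquad v_k=\beta_kv_{k-1}\pm\delta_k,\qquad |v_k|\le g_k. \tag{2}$$

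An instruction is *small* if

$$\beta\in\{\tfrac23,\tfrac34,1,\tfrac43,\tfrac32\},\qquad \delta\in\{0,\dots,12\},\qquad g\in\{0,\dots,8\}.$$

With all $\beta_k=1$, finding a run is a variant of ruler folding [10], which is polynomial for bounded integer data. Registers with affine updates and unbounded coefficients are studied in [12]. Storing many discrete choices in one real coordinate is an idea used by Canny and Reif [5]. Here we need both the instructions and the register to stay bounded.

### 3.1. Adding a long number

**Lemma 1.** *Let $L\ge1$ and $0<\gamma\le\frac12$, with $3^L\gamma$ an integer. In time polynomial in $L$ one can construct $2L+1$ small instructions with the following property. From any initial value $v$ with $|v|\le\frac12$, the attainable final values are exactly $v+\gamma$ and $v-\gamma$.*

*Proof.* We construct numbers $\pi_j,\gamma_j$ for $j=L,\dots,0$ such that

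$$1\le\pi_j<2,\qquad 0<\gamma_j<\tfrac{15}2,\qquad 3^j\gamma_j\in\mathbb Z. \tag{3}$$

Start with $\pi_L=1$ and $\gamma_L=\gamma$. Given $\pi_j$ and $\gamma_j$ with $j\ge1$, let $\beta_j=\frac23$ if $\pi_j\ge\frac32$ and $\beta_j=\frac43$ otherwise. The interval $[\gamma_j+1,\gamma_j+5)$ contains four consecutive integers. As $3^j$ is odd, one of them, $\delta_j$, makes the integer $3^j(\delta_j-\gamma_j)$ divisible by 4. Put

$$\pi_{j-1}=\beta_j\pi_j,\qquad \gamma_{j-1}=(\delta_j-\gamma_j)/\beta_j,\qquad g_j=\lceil\gamma_j+\tfrac12\rceil.$$

Since $3\beta_j\in\{2,4\}$, the number $3^{j-1}\gamma_{j-1}=3^j(\delta_j-\gamma_j)/(3\beta_j)$ is an integer. The other conditions in (3) are immediate. Moreover $\delta_j\le12$, $g_j\le8$ and $\gamma_0\in\{1,\dots,7\}$. The following instructions are therefore small:

$$(1/\beta_L,0,1),\dots,(1/\beta_1,0,1),\quad(1,\gamma_0,8),\quad(\beta_1,\delta_1,g_1),\dots,(\beta_L,\delta_L,g_L).$$

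The first $L$ of them produce $v/\pi_{L-1},\dots,v/\pi_0$, all in $[-\frac12,\frac12]$. The next one produces $v/\pi_0\pm\gamma_0$, and both values are allowed.

Suppose that the current value is $v/\pi_{j-1}+\varepsilon\gamma_{j-1}$ with $\varepsilon=\pm1$. Multiplication by $\beta_j$ gives $v/\pi_j+\varepsilon(\delta_j-\gamma_j)$. Adding $-\varepsilon\delta_j$ gives $v/\pi_j-\varepsilon\gamma_j$, whose absolute value is at most $\gamma_j+\frac12\le g_j$. Adding $\varepsilon\delta_j$ gives a number of absolute value at least

$$2\delta_j-\gamma_j-\tfrac12\ \ge\ \gamma_j+\tfrac32\ >\ g_j,$$

which is forbidden. By induction, the attainable values after $(\beta_j,\delta_j,g_j)$ are exactly $v/\pi_j\pm\gamma_j$. The case $j=L$ is the assertion. □

*Example 2.* For $L=1$ and $\gamma=\frac13$ we get $(\frac34,0,1),(1,2,8),(\frac43,3,1)$. The successive values are $\frac34v$, then $\frac34v\pm2$, and finally $v\pm\frac83\mp3=v\mp\frac13$. □

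### 3.2. Encoding a formula

**Lemma 2.** *From a formula $\varphi$ with $m$ clauses one can construct in polynomial time*

*(a) a program of $O(m^2)$ small instructions, and*

*(b) a program of $O(m)$ instructions in which all $\delta_k$, $g_k$ and $\beta_kg_{k-1}$ are integers bounded by a polynomial in $m$.*

*Each program has a run if and only if $\varphi$ has a solution, and $S(\varphi)$ is an affine image of a face of the convex hull of its runs.*

*Proof.* Introduce a $\pm1$ variable for each of the $3m$ occurrences of literals, with $+1$ meaning true, and a $\pm1$ variable $\tau_i$ for each clause $i$. Impose three kinds of equations:

* the four variables of each clause sum to zero;
* $\tau_i=\tau_{i+1}$ for $i<m$;
* consecutive occurrences of a variable of $\varphi$ have equal values if their literals agree, and opposite values otherwise.

This is a system $B\varepsilon=0$ with $4m$ columns, at most $5m$ rows and entries $0,\pm1$. Each row has at most four nonzero entries, and each column has between one and three. Its $\pm1$ solutions are closed under negation, and those with $\tau_1=1$ map affinely onto the solutions of $\varphi$.

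We aggregate the rows with multipliers $\mu_e$ and write $\omega_j=\sum_e\mu_eB_{ej}$. In case (a), let $\mu_e=5^e/3^L$, with $L=O(m)$ so large that $\sum_j|\omega_j|\le\frac12$. This is the usual positional encoding, used for knapsack polytopes in [15]. In case (b) we follow [21] and let $\mu_e=1/p_e$, where $p_e$ is the $e$-th prime larger than 3.

In both cases, $\sum_e\mu_e\zeta_e=0$ with integers $|\zeta_e|\le4$ implies $\zeta=0$. Indeed, in case (a) the first nonzero $\zeta_e$ would be divisible by 5, and in case (b) each $\zeta_e$ is divisible by $p_e$. Hence all $\omega_j$ are nonzero, and a sign vector $\varepsilon$ satisfies $B\varepsilon=0$ if and only if $\sum_j\omega_j\varepsilon_j=0$.

The program has one segment for each column $j$, which adds $\pm\omega_j$ to the register, and it ends with $(1,0,0)$. In case (a) the segment is given by Lemma 1 with $\gamma=|\omega_j|$. The lemma applies because all signed partial sums lie in $[-\frac12,\frac12]$. In case (b) write $|\omega_j|=h/h'<1$, where $h'$ is a product of at most three of the primes. The segment is $(h',h,4mh'),(1/h',0,4m)$, and its bounds exclude no choice of signs.

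The increment of the register over segment $j$, divided by $\omega_j$, is a linear function $\varepsilon_j$ of the run. These functions map the runs onto the $\pm1$ solutions of $B\varepsilon=0$. The valid inequality $\tau_1\le1$ defines the required face. □

## 4. Complexity and polyhedral results for two chains

The main result of this section concerns both the cost objective and the polytope $P(I)$.

**Theorem 1.** *Consider instances with two resources in which $D$ consists of two disjoint chains, all $a^i$ and $c^\rho_t$ equal 1, every time window has at most five periods, and all demands and capacities are integers.*

*(a) If demands and capacities are at most 768, then cost minimization is NP-hard, and there is a family of instances with $\operatorname{xc}(P(I))\ge2^{\Omega(\sqrt T/\log T)}$.*

*(b) If demands and capacities are bounded by a suitable fixed polynomial in $T$, then there is a family with $\operatorname{xc}(P(I))\ge2^{\Omega(T/\log T)}$. Under ETH, no algorithm minimizes the cost on this class in time $2^{o(T)}$.*

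Part (b) shows that enumeration is nearly best possible. Completion dates increase strictly along a chain, so two chains admit at most $4^T$ vectors of dates. Solving a linear program for each takes time $4^T$ times a polynomial. Balas' formulation of a union of polytopes [2] gives an extended formulation whose size has the same form.

Before the proof we turn an arbitrary program into an instance $I$ with $T=5n+1$. Instruction $k$ gives four activities.

| Activity | Time window | Demand vector |
|---|---|---|
| $X_k$ | $5k-3,\dots,5k+1$ | $(h_k,h_k)$, where $h_k=\beta_kg_{k-1}+\delta_k+g_k$ |
| $Y_k$ | $5k-4,\ 5k-3$ | $(2g_{k-1},\,2\beta_kg_{k-1})$ |
| $E_k$ | $5k-2,\ 5k-1$ | $(2\delta_k,0)$ |
| $F_k$ | $5k-1,\ 5k$ | $(2\delta_k,0)$ |

The chains are $X_1\to\dots\to X_n$ and $Y_1\to E_1\to F_1\to Y_2\to\dots\to F_n$. All maximum intensities and prices are 1. The capacities are as follows, where the first column also applies to $k=n+1$.

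| Period | $5k-4$ | $5k-3$ | $5k-2$ | $5k-1$ | $5k$ |
|---|---|---|---|---|---|
| Resource 1 | $2g_{k-1}$ | open | $2\delta_k$ | $2\delta_k$ | open |
| Resource 2 | open | $2\beta_kg_{k-1}$ | open | $0$ | $0$ |

A numerical entry is a *closed* slot: the entry is $b^\rho_t$, and $\bar b^\rho_t=0$. An *open* slot has $b^\rho_t=0$, and $\bar b^\rho_t$ is twice the largest demand. This bound never restricts the intensities, since at most two activities run in any period.

All consumption outside the closed slots must be paid for. Hence every schedule costs at least

$$c^*=\sum_{i,\rho}q^i_\rho-\sum_{\rho,t}b^\rho_t. \tag{4}$$

Equality holds if and only if every closed slot is fully used and exactly the consumed amount is bought in every open slot. Call such a schedule *tight*.

**Lemma 3.** *The affine map given by $v_0=0$ and $v_k=g_k-h_kx^{X_k}_{5k+1}$ sends the set of tight schedules onto the set of runs.*

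*Proof.* Take a tight schedule. In period $5k+1$, activity $X_k$ uses $g_k-v_k$ units of resource 1. This amount lies between $0$ and the capacity $2g_k$, so $|v_k|\le g_k$.

Resource 1 is fully used in period $5k-4$, so $Y_k$ uses $g_{k-1}+v_{k-1}$ units of it there. In period $5k-3$ it must therefore use $\beta_k(g_{k-1}-v_{k-1})$ units of resource 2. The remaining $\beta_k(g_{k-1}+v_{k-1})$ units are used by $X_k$.

Activity $X_k$ uses nothing in periods $5k-1$ and $5k$, where resource 2 is unavailable. Suppose that $\delta_k>0$. Only one of $E_k$ and $F_k$ can run in period $5k-1$, and it must be performed there entirely to fill the slot. Thus $E_k$ is performed entirely in period $5k-1$ or entirely in period $5k-2$. Accordingly, $X_k$ uses $\delta_k\pm\delta_k$ units in period $5k-2$. This also holds if $\delta_k=0$. Adding up the consumption of $X_k$, which is the same for both resources, gives

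$$h_k=\beta_k(g_{k-1}+v_{k-1})+(\delta_k\pm\delta_k)+(g_k-v_k).$$

This says that $v_k=\beta_kv_{k-1}\pm\delta_k$, so $v$ is a run.

Conversely, given a run, assign to $X_k$ and $Y_k$ the amounts listed above. They are nonnegative because $|v_k|\le g_k$ for all $k$, and they add up to the demands. If $X_k$ or $Y_k$ has zero demand, perform it in any period of its window. For the sign $+$, perform $E_k$ and $F_k$ in periods $5k-1$ and $5k$. For the sign $-$, perform them in periods $5k-2$ and $5k-1$. All other precedence constraints follow from the time windows. Every closed slot is filled exactly, including that of period $T$, since $g_n=v_n=0$. Buying the consumed amounts in the open slots gives a tight schedule. □

*Proof of Theorem 1.* Apply the construction to the programs of Lemma 2. In case (a), all demands and closed capacities are multiples of $1/12$ and at most 32. Multiplying all demands and capacities by 12 gives integers not exceeding 768, and $T=O(m^2)$. In case (b) they are polynomially bounded integers, and $T=O(m)$. In both cases $T\ge m$.

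By Lemmas 2 and 3, a schedule of cost at most $c^*$ exists if and only if $\varphi$ has a solution. The two complexity statements follow from (F1).

By (4), the convex hull of the tight schedules is a face of $P(I)$. The same lemmas therefore give $\operatorname{xc}(P(I))\ge\operatorname{xc}(S(\varphi))$. Take a graph from (F2). Let $\varphi$ have a clause $(u,u',s_{uu'})$ for each edge $uu'$ and a clause $(u,s_u,s'_u)$ for each node $u$, where all variables $s,s'$ are new. Then $S(\varphi)$ projects onto the stable set polytope, and $m=\Theta(\nu)$. Hence $\operatorname{xc}(P(I))\ge2^{\Omega(m/\log m)}$, which gives both bounds. □

Since polynomial separation implies polynomial optimization [7], we obtain the following limit on extending the results of [13].

**Corollary 1.** *Unless P = NP, the polytopes $P(I)$ of the instances in Theorem 1(a) have no complete linear description with a polynomial separation algorithm.*

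## 5. Minimizing the makespan of three chains

We now dispense with costs, time windows and varying capacities. The *type* of an activity $i$ is the pair $(a^i,q^i)$.

**Theorem 2.** *There is a finite list of types for which the following problem is NP-complete. Given three disjoint chains of activities of these types and a horizon $T$, decide whether a schedule exists with $r^i=1$ and $d^i=T$ for all $i$, on two resources with $b^\rho_t=350$ and $\bar b^\rho_t=0$. This holds even if $T$ is the length of a longest chain for the minimum durations $\lceil1/a^i\rceil$.*

Without costs, the argument (4) no longer forces resources to be fully used. Instead, two chains will carry quantities representing $v$ and $-v$, and any waste will make their sum negative for the rest of the schedule. The third chain moves and rescales these quantities. As in the reduction from Partition in [3], it also makes choices that burden one or the other of the remaining chains.

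### 5.1. The construction

Take a program from Lemma 2(a) and insert two instructions $(1,0,8)$ before each instruction. This preserves the existence of a run and ensures that $\delta_k=0$ unless $3\mid k$. Let $n$ be the new length and $T=13n$.

Most activities are specified by a *nominal interval* of $\ell$ periods, a *rate vector* $\lambda$ and a *slack* $\sigma\in[0,1)$. This means

$$a^i=1/(\ell-\sigma),\qquad q^i=(\ell-\sigma)\lambda.$$

Such an activity needs at least $\ell$ periods, and it consumes $\lambda$ per period at full intensity. The nominal interval is not a constraint of the instance.

Instruction $k$ corresponds to the $k$-th block of 13 periods. We number these periods locally by $1,\dots,13$, and larger numbers refer to the next block. Put

$$\kappa=\frac{280\beta_k}{1+\beta_k},\qquad \kappa'=\frac{280}{1+\beta_k}.$$

Then $\kappa+\kappa'=280$, $\kappa/\kappa'=\beta_k$ and $112\le\kappa,\kappa'\le168$. Block $k$ has the following five activities.

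| Activity | Nominal interval | Rate vector | Slack |
|---|---|---|---|
| $G^1$ | 1–2 | $(280,0)$ | $(45-g_{k-1})/280$ |
| $G^2$ | 2–3 | $(100,\kappa)$ | $15/100+15/\kappa$ |
| $G^3$ | 3–4 | $(100,\kappa')$ | $15/100+15/\kappa'$ |
| $G^4$ | 4–5 | $(280,0)$ | $30/280$ |
| $V_k$ | 5–14 | $(100,0)$ | $(45+g_k)/100$ |

It has five more activities $H^1,\dots,H^4,W_k$, obtained from these by exchanging the two resources and shifting the nominal intervals five periods later. Finally, it has a *pair* $E\to F$ with joint nominal interval 11–13 and

$$q^E=(280+\delta_k,\,280-\delta_k),\qquad q^F=(280-\delta_k,\,280+\delta_k),\qquad a^E=1.$$

If $3\mid k$, then $a^F=1$ and the pair is called *flexible*. Otherwise $a^F=\frac12$.

At the start we add $V_0$, with nominal interval $\{1\}$ and rate vector $(100,0)$, and $W_0$, with nominal interval 1–6 and rate vector $(0,100)$. Both have slack 0. The nominal intervals of $V_n$ and $W_n$ are cut off at $T$, with their rate vectors and slacks unchanged. Only finitely many types occur.

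Within block $k$ the three chains are

$$\begin{aligned}
&V_{k-1}\to G^2\to G^4\to H^1\to H^3\to W_k,\\
&W_{k-1}\to H^2\to H^4\to E\to F,\\
&G^1\to G^3\to V_k,
\end{aligned}$$

where for $k>1$ the activity $G^1$ follows the activity $F$ of block $k-1$. Regard each pair, and each activity outside a pair, as one *item*. The nominal intervals of the items of each chain partition $\{1,\dots,T\}$.

The chain containing the pair of block $k$ goes on to contain $V_{k+1}$, then $W_{k+2}$, and then the pair of block $k+3$. So all flexible pairs lie in one chain. In the other two chains, the minimum durations add up to exactly $T$.

Suppose that an activity $i$ outside the pairs runs within its nominal interval. Its *deficits* $1-x^i_t/a^i$ over this interval are nonnegative and add up to its slack. Its *saving* of a resource in period $t$ is the deficit times its rate for that resource. Its consumption is its rate minus its saving. In particular, for $k\ge1$, each of $V_k$ and $W_k$ saves $45+g_k$ units in total.

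In periods $1,\dots,5$ of a block, the rate vectors of the three nominally present activities add up to

$$(380,100),\quad(380,100+\kappa),\quad(200,380),\quad(380,100+\kappa'),\quad(380,100). \tag{5}$$

So in each of these periods 30 units of one resource must be saved, and the other resource imposes no restriction. Periods $6,\dots,10$ are symmetric.

### 5.2. Proof of Theorem 2

By Lemma 2 and (F1), it suffices to show that a schedule exists if and only if the program has a run. First fix a schedule.

**Claim 1.** Every item is performed within its nominal interval.

*Proof.* Call an item *compressed* if it is performed within a proper subinterval of its nominal interval. Consider a chain with no compressed item. If one of its items starts no earlier than its nominal start, then it ends no earlier than its nominal end. Induction from the first item shows that no item starts early. The symmetric induction from the last item shows that no item ends late. Hence the claim holds for such a chain.

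By the minimum durations, only a flexible pair can be compressed. The claim therefore holds for the two chains without flexible pairs. Suppose that the flexible pair of block $k$ is compressed. Then $E$ and $F$ are each performed entirely in one of the periods 11–13. The activity $V_k$ belongs to one of the other two chains. It must save at least $30+\delta_k$ units of resource 1 in the period of $E$, and at least $30-\delta_k$ in that of $F$. This is impossible, since $45+g_k\le53<60$. □

Let $g_k+u_k$ and $g_k+\bar u_k$ be the savings of $V_k$ and $W_k$ in their last nominal periods, for $0\le k<n$. For $1\le k\le n$, let $s_k$ be the saving of $W_{k-1}$ in period 3 of block $k$, and let $\bar s_k$ be the saving of $V_k$ in period 8. As $V_0$ and $W_0$ have no slack, $u_0=\bar u_0=s_1=0$. We put $u_n=\bar u_n=s_{n+1}=0$. Since $g_n=0$, this assigns saving zero to the periods that were cut off.

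**Claim 2.** Let $\theta_k=100/\kappa'$. For $1\le k\le n$ there is a sign $\varepsilon_k$ such that

$$u_k+\bar s_k\le\beta_ku_{k-1}+\theta_ks_k+\varepsilon_k\delta_k, \tag{6a}$$

$$\bar u_k+s_{k+1}\le\beta_k\bar u_{k-1}+\theta_k\bar s_k-\varepsilon_k\delta_k. \tag{6b}$$

*Proof.* Write $u=u_{k-1}$ and $u'=\beta_ku+\theta_ks_k$. In each row below, the lower bound follows from (5) and the preceding row, or from the definition of $u$ in the first row. The upper bound then follows from the slack of the activity. Savings in period 3 refer to resource 2, and all others to resource 1.

| Activity | Saves at least | Hence saves at most |
|---|---|---|
| $G^1$ | $30-g_{k-1}-u$ in period 1 | $15+u$ in period 2 |
| $G^2$ | $15-u$ in period 2 | $15+\kappa u/100$ in period 3 |
| $G^3$ | $15-\kappa u/100-s_k$ in period 3 | $15+u'$ in period 4 |
| $G^4$ | $15-u'$ in period 4 | $15+u'$ in period 5 |
| $V_k$ | $15-u'$ in period 5 | |

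Symmetrically, $W_k$ saves at least $15-\beta_k\bar u_{k-1}-\theta_k\bar s_k$ in period 10.

If $E$ is performed entirely in period 11, let $\varepsilon_k=-1$. Otherwise $F$ is performed entirely in period 13, and we let $\varepsilon_k=1$. In the period concerned, $V_k$ saves at least $30-\varepsilon_k\delta_k$ and $W_k$ saves at least $30+\varepsilon_k\delta_k$. Adding up the savings of $V_k$ gives

$$45+g_k\ge(15-u')+\bar s_k+(30-\varepsilon_k\delta_k)+(g_k+u_k),$$

which is (6a). The savings of $W_k$, which include $s_{k+1}$, give (6b). □

Put $\Phi_k=u_k+\bar u_k+s_{k+1}$. The sum of (6a) and (6b) is

$$\Phi_k\le\beta_k\Phi_{k-1}-(\beta_k-\theta_k)s_k-(1-\theta_k)\bar s_k. \tag{7}$$

Since $\kappa,\kappa'>100$, we have $\theta_k<\beta_k$ and $\theta_k<1$. Thus $\Phi_k\le\beta_k\Phi_{k-1}$, and $\Phi_0=\Phi_n=0$ forces $\Phi_k=0$ for all $k$. By (7), all $s_k$ and $\bar s_k$ vanish and both inequalities (6) are tight. Consequently

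$$u_k=\beta_ku_{k-1}+\varepsilon_k\delta_k,\qquad \bar u_k=-u_k.$$

The savings $g_k\pm u_k$ are nonnegative, so $u$ is a run.

Conversely, let $v$ be a run with signs $\varepsilon_k$, chosen as $-1$ whenever $\delta_k=0$. If $\varepsilon_k=-1$, perform $E$ in period 11 and half of $F$ in each of periods 12 and 13. If $\varepsilon_k=1$, the pair is flexible, and we perform half of $E$ in each of periods 11 and 12 and all of $F$ in period 13. A period containing such a half uses at most $146+100<350$ units of each resource.

For the other activities, put $u_k=v_k$, $\bar u_k=-v_k$ and $s_k=\bar s_k=0$. Take every bound in the proof of Claim 2 with equality, and let all remaining deficits be zero. The prescribed savings have the forms

$$g_k\pm v_k,\quad 30-g_{k-1}\pm v_{k-1},\quad 15\pm v_{k-1},\quad 15\pm\tfrac{\kappa}{100}v_{k-1},\quad 15\pm\beta_kv_{k-1},\quad 30\pm\delta_k.$$

They are nonnegative, because $|v_k|\le g_k\le8$, $\kappa\le168$, $\beta_k\le\frac32$ and $\delta_k\le12$. The deficits of each activity add up to its slack; for $V_k$ and $W_k$ this is the recurrence in (2). As the slacks are below 1, the deficits define valid intensities. Exactly 30 units are saved wherever (5) and its symmetric counterpart require it. In the period containing all of $E$ or all of $F$, both resources are used to capacity. Hence we have a schedule. □

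## 6. Polynomially solvable cases

We now show that the numbers of chains and resources in Theorems 1(a) and 2 are the smallest possible.

**Theorem 3.**

*(a) For width one, $P(I)$ has an extended formulation that can be constructed in polynomial time.*

*(b) Fix an integer $w$ and a finite set $\Gamma$ of rationals. The conclusion of (a) also holds for instances of width at most $w$ with one resource in which all $a^i$, demands and capacities lie in $\Gamma$.*

*(c) For width at most two, feasibility can be decided, and the makespan minimized, in polynomial time.*

Parts (a) and (c) allow arbitrary rational data and any number of resources. For (a) and (b) we use a standard combination of disjunctive and dynamic programming formulations [2, 14].

**Lemma 4.** *Let every arc $e$ of an acyclic network carry a nonempty polytope $Q_e=\{u: A_eu\le b_e\}$ in a common space. Consider all sums obtained by choosing a source–sink path and one point of $Q_e$ for each of its arcs. Their convex hull is the set of vectors $\sum_eu_e$ such that $A_eu_e\le f_eb_e$ for all $e$, for some nonnegative source–sink flow $f$ of value one.*

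*Proof.* The latter set is convex and contains all the sums. Conversely, $u_e=0$ if $f_e=0$, and $u_e/f_e\in Q_e$ otherwise. Decomposing $f$ into paths writes $\sum_eu_e$ as a convex combination of such sums. □

An *ideal* is a set $J\subseteq N$ closed under taking predecessors. Let $M(J)$ be the set of minimal activities of $N\setminus J$. For width at most $w$ we have $|M(J)|\le w$. Since $M(J)$ determines $J$, there are at most $(|N|+1)^w$ ideals. In any schedule, $J_t=\{i:C^i\le t\}$ is an ideal. Among the activities outside $J_t$, only those of $M(J_t)$ can have been started by period $t$ or can run in period $t+1$.

*Proof of Theorem 3.* (a) Number the activities along the chain and put $C^0=0$. Take a network with nodes $(i,t)$ and source $(0,0)$. For $t<t'$ and $r^i\le t'\le d^i$, an arc from $(i-1,t)$ to $(i,t')$ represents $C^{i-1}=t$ and $C^i=t'$. Only activity $i$ can run in periods $t+1,\dots,t'$, and it must be performed entirely there. The feasible values of $(x,y,z)$ in these periods form an explicitly given polytope. Pad it with zeros and attach it to the arc.

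Arcs from $(|N|,t)$ to the sink represent the remaining idle periods in the same way. Delete all arcs with empty polytopes. The sums along paths are exactly the schedules, so Lemma 4 applies.

(b) Fix the dates and substitute $u^i_t=q^ix^i_t$ for every activity with positive demand. Activities without demand keep their variables. The matrix of (1) becomes a transportation matrix with additional signed unit rows and columns, so it is totally unimodular. The right-hand sides are multiples of $1/\Delta$ for an integer $\Delta$ depending only on $\Gamma$. By the Hoffman–Kruskal theorem (see [17]), so are all coordinates of all vertices. Kis [13] uses the same observation in his flowshop reduction.

Thus $P(I)$ is the convex hull of the schedules on this grid. Their state after period $t$ consists of $t$, the ideal $J_t$ and the progress of the activities in $M(J_t)$. There are $O(T(|N|+1)^w)$ states. A transition chooses the intensities, the purchase and the completions of the next period, in one of a bounded number of ways. Its feasibility depends only on the state. Grid schedules correspond to paths from the initial state to the state with $t=T$ and $J_T=N$. Apply Lemma 4 with a single point on each arc.

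(c) We may buy all external capacity. We may also relax the equation in (1a) to $\sum_tx^i_t\ge1$, since surplus work can be deleted.

A *partial schedule for $(t,J)$* gives intensities for periods $1,\dots,t$ and dates for the activities of the ideal $J$, the largest date being $t$. It finishes all activities of $J$ and respects all constraints in these periods, with the other dates regarded as larger than $t$. We include the empty partial schedule for $(0,\emptyset)$.

In a partial schedule, *at most one activity outside $J$ has been started*. Indeed, for $t>0$ choose $i\in J$ with $C^i=t$. A started activity outside $J$ belongs to $M(J)$. It is not a predecessor of $i$, since $J$ is an ideal. It is not a successor of $i$, since it ran by period $t$. Two such activities together with $i$ would give width at least three.

For $j\in M(J)$, let $f(t,J,j)$ be the largest progress of $j$ in a partial schedule for $(t,J)$, or $-\infty$ if none exists. Thus $f(0,\emptyset,j)=0$.

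Consider a partial schedule for $(t',J')$ with $t'>0$. Let $t$ be its largest date below $t'$, or 0 if there is none, and let $J$ be the set of activities completed by $t$. Then $\emptyset\ne J'\setminus J\subseteq M(J)$, and only activities of $M(J)$ run in periods $t+1,\dots,t'$. For some $j\in M(J)$, the progress of $j$ at time $t$ is at most $f(t,J,j)$, and the other member of $M(J)$, if any, has progress zero.

For each such candidate $(t,J,j)$ with $f(t,J,j)$ finite and with $t'$ in the windows of all activities of $J'\setminus J$, form the following linear program. Its variables are the intensities of $M(J)$ in periods $t+1,\dots,t'$, subject to windows, maximum intensities and capacities. Activity $j$ has initial progress $f(t,J,j)$, the other activity has initial progress zero, and all activities of $J'\setminus J$ must be finished. The objective is the final progress of a given $j'\in M(J')$.

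By the preceding argument, the largest of these optima is at least $f(t',J',j')$. It is also at most this value, because any feasible solution can be appended to a partial schedule attaining $f(t,J,j)$. So polynomially many linear programs compute all values of $f$. The same programs without an objective decide whether $J'=N$ can be reached.

Each finite value of $f$ is the optimum of a linear program in the original data, obtained by fixing the dates of an optimal partial schedule. Its encoding length is therefore polynomial, and so is the running time. Trying all common deadlines minimizes the makespan. □

## 7. Conclusions and future work

For data from a fixed finite set, we have located the boundary of exact tractability of RCPSVP in terms of width and number of resources. The complete description of a precedence arc in [13] has a compact counterpart for a whole chain with any number of resources, and for any fixed width with one resource. With two chains and two resources, no polynomial-size linear formulation of the hull exists in general, although feasibility is still easy. A third chain makes feasibility hard as well.

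Our reductions depend on exact arithmetic, and we claim no hardness of approximation. For two chains with bounded data, the worst-case exponent of the extension complexity lies between $\Omega(\sqrt T/\log T)$ and $O(T)$, and we have not determined it. We also leave open whether Theorem 2 holds when every $1/a^i$ is an integer, as in the benchmark instances of [13].
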